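\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Universal Central Limit for Long Products\\ of Free Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_n$ be the symmetrized product of $n$ free, identically distributed positive random variables that are not constant and have no atom at zero, and let $\Lambda=\lim n^{-1}\log Y_n$ be the Oseledets operator. We prove that $\log Y_n-n\Lambda$ converges in distribution, with no rescaling and no moment assumption. The limit does not depend on the factors. It is the classical convolution of a logistic and a semicircle distribution, each of variance $\pi^2/3$. For non-identical factors whose logarithms have a divergent sum of truncated variances, we give a necessary and sufficient condition for the semicircular part to appear, and show that convergence of its fourth moment is enough.
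\end{abstract}

\section{Introduction}

For commuting positive random variables, the logarithm reduces a product to a sum. If the factors are independent and identically distributed, and their logarithm has finite variance, one subtracts $n$ times the mean, divides by $\sqrt n$, and obtains a normal limit. Products of random matrices of a fixed size behave in the same way under moment and irreducibility conditions \cite{BQ}.

For free random variables, the known central limit theorem concerns factors that are pushed towards the identity, so that the accumulated variance $\xi^2$ of their logarithms stays finite \cite{BV92,BW}. Ho \cite{Ho} found that the limit $Y$ satisfies, in distribution,
\begin{equation}
\log Y=\xi G+\tfrac12\xi^2F,
\label{ho}
\end{equation}
where $G$ is standard semicircular, $F$ is uniform on $[-1,1]$, and the two are free. See \cite{AV} for a matrix explanation and \cite{BGT} for rates of convergence.

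When the factors are kept fixed, there is a law of large numbers. Tucci \cite{Tucci} and Haagerup and M\"oller \cite{HM} proved that $n^{-1}\log Y_n$ converges in distribution. The limit is the distribution of the Lyapunov exponents \cite{Newman,Kargin}. It is not a point mass unless the factors are constant, and it determines their distribution. Consequently, no normalization by scalars gives a universal non-degenerate limit for long products \cite[\S3.2]{AH}.

The term to be subtracted should therefore be an operator, namely $n\Lambda$ with $\Lambda=\lim n^{-1}\log Y_n$. Limit operators of this kind were constructed by Haagerup and Schultz \cite{HS} for powers of one operator, and by Bowen, Hayes and Lin \cite{BHL} for cocycles. Those are first-order results. The Gaussian fluctuations of \cite{GS} concern linear statistics of the singular values of finite matrices, and do not involve the position of $Y_n$ relative to $\Lambda$. We know of no earlier limit distribution for $\log Y_n-n\Lambda$.

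Formula \eqref{ho} suggests an answer. Its uniform term is the Lyapunov term, so one might expect a semicircular remainder of size $\sqrt n$, free from $\Lambda$. We find that the remainder has size one. It consists of a logistic function of $\Lambda$ and a semicircular part, which in the limit commutes with $\Lambda$ and is classically independent of it. Both parts have variance $\pi^2/3$, whatever the distribution of the factors, provided that it lives on $(0,\infty)$ and is not a point mass.

The operator $\Lambda$ is obtained from Biane's subordination theorem \cite{Biane}, read as a martingale property. The scalar form of this martingale, and the logistic distribution that comes with it, appear in \cite[Lemmas 5 and 10]{HM}. The semicircle comes from a loop equation based on Voiculescu's liberation derivation \cite{V99}. This equation is local in the spectrum of $\log Y_n$, and it can be solved when that spectrum is locally uniform.

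Sect.~\ref{sec:main} states the results. Sect.~\ref{sec:loop} constructs the centering and derives the loop equation. Sects.~\ref{sec:four} and \ref{sec:semi} prove necessity and sufficiency in the general theorem. Sect.~\ref{sec:ex} gives examples, and Sect.~\ref{sec:con} concludes.

\section{Main Results}
\label{sec:main}

We work in a von Neumann algebra with a faithful normal tracial state $\varphi$, and write $\|A\|_p=\varphi(|A|^p)^{1/p}$. Random variables are affiliated operators and may be unbounded. They form a $*$-algebra whose operations are continuous for convergence in measure \cite{Nelson}.

A \emph{chain} is a sequence $T_1,T_2,\dots$ of operators with trivial kernel, affiliated with free subalgebras. Put
\[
X_i=T_i^*T_i,\qquad Y_m=(T_m\cdots T_1)^*(T_m\cdots T_1).
\]
The distribution of $Y_m$ is the free multiplicative convolution of those of $X_1,\dots,X_m$. The choice $T_i=X_i^{1/2}$ gives the usual symmetrized product. Let
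\[
\sigma(t)=\frac1{1+e^{-t}},\qquad \lambda=\sigma'=\sigma(1-\sigma),
\]
and let $L$ be a logistic random variable, that is, one with density $\lambda$.

\begin{theorem}
\label{the1}
Suppose that the $X_i$ have a common distribution on $(0,\infty)$ that is not a point mass. Then $\Lambda=\lim n^{-1}\log Y_n$ exists in measure, and the following hold.
\begin{enumerate}[(a)]
\item In distribution and in all moments,
\begin{equation}
\log Y_n-n\Lambda\ \longrightarrow\ L+\frac{\pi}{\sqrt3}\,G,
\label{limit}
\end{equation}
where $G$ has the standard semicircle distribution, and $L$ and $G$ are classically independent.
\item The moment-generating function of the limit is
\begin{equation}
\frac{\sqrt3\,I_1(2\pi s/\sqrt3)}{\sin\pi s},\qquad |s|<1,
\label{mgf}
\end{equation}
where $I_1$ is the modified Bessel function.
\end{enumerate}
\end{theorem}

This is a case of a theorem for non-identical factors. Define the truncated variance
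\[
D(X)=\inf_{a\in\R}\varphi\big(\min\{1,(\log X-a)^2\}\big),
\]
and call a chain \emph{divergent} if $\sum_iD(X_i)=\infty$. For positive $Y$ with trivial kernel and $0<x<1$, define $\kappa_Y(x)$ by $\varphi(\sigma(\kappa_Y(x)-\log Y))=x$. By the definition of the $S$-transform,
\begin{equation}
\kappa_Y(x)=\log\frac{x}{1-x}+f_Y(x),\qquad f_Y(x)=-\log S_Y(x-1).
\label{kappa}
\end{equation}
The $S$-transform is multiplicative \cite{BV93}, so $f_{Y_m}=\sum_{i\le m}f_{X_i}$. Lemma~\ref{lem:U} shows that a divergent chain has an operator $U$, uniformly distributed on $(0,1)$, with
\begin{equation}
1_{(0,x]}(U)=\lim_{m\to\infty}\sigma\big(\kappa_{Y_m}(x)-\log Y_m\big)\quad\text{in }L^2.
\label{Udef}
\end{equation}

A \emph{stage} is a divergent chain together with an index $m\ge1$. To a stage we attach $Y=Y_m$, the distribution $\nu$ of $\log Y$, and
\begin{equation}
\Theta=\sum_{i\le m}f_{X_i}(U),\qquad W=\log Y-\Theta-\log\frac U{1-U}.
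\label{Wdef}
\end{equation}
In a sequence of stages, both the chain and the index $m_n$ may vary with $n$. The attached objects are then written $Y^{(n)},\nu_n,\Theta_n,W_n$. A sequence of probability measures $\nu_n$ is \emph{flat} if
\[
\|g*\nu_n\|_{L^1(\R)}\to0\quad\text{for every }g\in L^1(\R)\text{ with }\textstyle\int g=0 .
\]
This is the usual weak form of asymptotic translation invariance.

\begin{theorem}
\label{the2}
For any sequence of stages, the following are equivalent.
\begin{enumerate}[(a)]
\item The sequence $\nu_n$ is flat.
\item $W_n$ converges in distribution to $(\pi/\sqrt3)\,G$.
\item $\varphi(W_n^4)\to2\pi^4/9$.
\end{enumerate}
When they hold, $\log Y^{(n)}-\Theta_n$ converges to the limit in \eqref{limit}, in distribution and in all moments.
\end{theorem}

The equivalence of (b) and (c) is analogous to the fourth moment theorems for Wiener and Wigner chaos \cite{NP,KNPS}.

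\begin{corollary}
\label{cor1}
Let $X_{n,i}$ be the factors of the $n$th stage, and suppose that $\sum_{i\le m_n}D(X_{n,i})\to\infty$. Assume one of the following:
\begin{enumerate}[(i)]
\item for each $n$, the $X_{n,i}$ with $i\le m_n$ are identically distributed;
\item after suitable shifts, the distributions of the $\log X_{n,i}$, $i\le m_n$, form a tight family.
\end{enumerate}
Then the conditions of Theorem~\ref{the2} hold.
\end{corollary}

\begin{corollary}
\label{cor2}
Let $T=u|T|$ be $R$-diagonal, with $u$ a Haar unitary free from $|T|$. Suppose that $|T|$ has trivial kernel and is not a scalar. Then Theorem~\ref{the1} holds for $Y_n=T^{*n}T^n$.
\end{corollary}

For bounded $T$, the operator $e^{\Lambda/2}$ is the limit of $(T^{*n}T^n)^{1/2n}$ found in \cite{HS}. Corollary~\ref{cor2} thus gives the second-order term in that theorem for these operators.

Theorem~\ref{the1} follows from Theorem~\ref{the2} and Corollary~\ref{cor1}. Indeed $D(X_1)>0$, so the chain is divergent, and $\Theta_n=nf_{X_1}(U)$. The difference $\log Y_n-\Theta_n$ converges in distribution, so $\Lambda$ exists and equals $f_{X_1}(U)$. This gives (a). Formula \eqref{mgf} is the product of $\E e^{sL}=\pi s/\sin\pi s$ and $\E e^{tG}=I_1(2t)/t$ at $t=\pi s/\sqrt3$.

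For Corollary~\ref{cor2}, we use, as in \cite{Tucci}, the freeness of the operators $T_i=u^{1-i}|T|u^{i-1}$. They form a chain, and $T^n=u^nT_n\cdots T_1$.

It remains to prove Theorem~\ref{the2} and Corollary~\ref{cor1}.

\section{The Centering and the Loop Equation}
\label{sec:loop}

If $\log Y$ has distribution $\nu$, then $\kappa_Y$ is the quantile function of the density $\rho=\lambda*\nu$. Since $|\lambda'|\le\lambda$, we have
\begin{equation}
\kappa_Y'=\frac1{\rho\circ\kappa_Y},\qquad
\frac{|\kappa_Y''|}{(\kappa_Y')^2}=\frac{|\rho'|}{\rho}\circ\kappa_Y\le1,\qquad
\|\rho'\|_1=\int_0^1\frac{|\kappa_Y''|}{(\kappa_Y')^2}\,dx .
\label{rho}
\end{equation}

\begin{lemma}
\label{lem:f}
For positive $X$ with trivial kernel, $f_X'(x)\ge c(x)D(X)$, where $c(x)>0$ depends only on $x$. Moreover $|f_X''|\le4\kappa_X'f_X'$.
\end{lemma}

\begin{proof}
We may assume that $X$ is not a scalar. Put $M=\sigma(\kappa_X(x)-\log X)$, $\theta=x(1-x)$ and $V=\varphi((M-x)^2)$. Then $1/\kappa_X'=\varphi(M(1-M))=\theta-V$, so
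\[
f_X'=\kappa_X'-1/\theta=V\kappa_X'/\theta\ge V .
\]
The first claim follows from $(\sigma(\sigma^{-1}(x)+t)-x)^2\ge c(x)\min\{1,t^2\}$.

Next, $V'=2\kappa_X'\,\varphi\big((M-x)(M(1-M)-\theta)\big)$ and $|M(1-M)-\theta|\le|M-x|$. Hence $|V'|/V\le2\kappa_X'$. Both $|\kappa_X''|/\kappa_X'$ and $|\theta'|/\theta$ are at most $\kappa_X'$. Logarithmic differentiation of $V\kappa_X'/\theta$ gives the second claim.
\end{proof}

We write $P^\perp=1-P$, even when $P$ is not a projection. Let $c_N$ be the nearest-point map from $\R$ onto $[-N,N]$.

\begin{lemma}
\label{lem:loop}
Let $X$ and $Y$ be positive with trivial kernel. Suppose that $Y$ is affiliated with a von Neumann subalgebra $\cA$ and that $X$ is free from $\cA$. Put $Z=Y^{1/2}XY^{1/2}$ and $P_j=s_j(s_j+Z)^{-1}$, where $s_j>0$. Let $w=a_0P_1a_1\cdots P_ra_r$ with $a_i\in\cA$, and split it as $w=w_{<j}P_jw_{>j}$. If $a$ and $b$ are bounded, compactly supported functions of $\log Y$, then
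\begin{equation}
\sum_j\varphi(aYw_{<j}P_j)\,\varphi(P_j^\perp w_{>j}b)
=\sum_j\varphi(aw_{<j}P_j^\perp)\,\varphi(P_jw_{>j}bY).
\label{loop0}
\end{equation}
The conditional expectation of $P_1$ onto $\cA$ is $s(s+Y)^{-1}$ for some $s>0$.
\end{lemma}

The last statement is Biane's theorem \cite{Biane}. We rederive it from \eqref{loop0}.

\begin{proof}
First suppose that $\log X$ and $\log Y$ are bounded. The algebra generated by $\cA$ and $X$ is an algebraic free product. Following \cite{V99}, it carries a derivation $\delta$ with $\delta=0$ on $\cA$ and $\delta B=B\otimes1-1\otimes B$ for every polynomial $B$ in $X$. For an alternating word in centered letters, $\delta$ gives a signed sum of terms (prefix)$\otimes$(suffix). Each term has a nonempty factor, whose trace vanishes by freeness. Hence $(\varphi\otimes\varphi)\delta=0$.

The operator $P_j$ is a geometric series in $\|Z\|-Z$. After applying $\delta$, the series still converges in the projective tensor norm. So the identity extends to words in the $P_j$, with
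\[
\delta P_j=-s_j^{-1}P_j(\delta Z)P_j
=P_jY^{1/2}\otimes Y^{-1/2}P_j^\perp-P_j^\perp Y^{-1/2}\otimes Y^{1/2}P_j .
\]
Applying it to $Y^{1/2}awbY^{1/2}$ gives \eqref{loop0}.

Take $a=b=1$ and $w=a_0P_1$, and let $M$ be the conditional expectation of $P_1$. Since $a_0$ is arbitrary, $MY=s(1-M)$ with $s=\varphi(P_1Y)/\varphi(P_1^\perp)$. Thus $M=s(s+Y)^{-1}$.

In general, apply $c_N$ to $\log X$ and $\log Y$ and let $N\to\infty$. The operators $P_j$ converge in measure and are bounded, so they converge in $L^2$. The numbers $s$ stay in a compact subset of $(0,\infty)$ because $0<\varphi(P_1)<1$. Both statements pass to the limit.
\end{proof}

\begin{lemma}
\label{lem:U}
For a divergent chain, \eqref{Udef} defines a uniformly distributed operator $U$. Let $\cA_m$ be the von Neumann algebra generated by $T_1,\dots,T_m$. The conditional expectation of $1_{(0,x]}(U)$ onto $\cA_m$ is $M_m(x)=\sigma(\kappa_{Y_m}(x)-\log Y_m)$.
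\end{lemma}

\begin{proof}
Write $T_m\cdots T_1=uY_m^{1/2}$ with $u$ unitary in $\cA_m$. Conjugation by $u$ preserves freeness from $\cA_m$. So for $m'>m$ we have $Y_{m'}=Y_m^{1/2}XY_m^{1/2}$ with $X$ free from $\cA_m$. By Lemma~\ref{lem:loop}, the conditional expectation of $M_{m'}(x)$ has the form $s(s+Y_m)^{-1}$. It has trace $x$, so it equals $M_m(x)$.

Thus $M_m(x)$ is a bounded martingale, and it has a limit $E_x$ in $L^2$. By Lemma~\ref{lem:f}, $\varphi(M_m(1-M_m))=1/\kappa_{Y_m}'(x)\to0$, so $E_x$ is a projection. These projections increase with $x$, and $\varphi(E_x)=x$. Take $U=\int_0^1(1-E_x)\,dx$.
\end{proof}

Now fix a stage and put
\[
H=\log Y,\qquad K=\kappa_Y(U),\qquad p_k=1_{(-\infty,k]}(K).
\]
Then $W=H-K$. The conditional expectation of an operator $Z$ onto the algebra generated by $H$ is a function of $H$. We denote its value at $h$ by $\av Z_h$. Lemma~\ref{lem:U} gives
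\begin{equation}
\av{p_k}_h=\sigma(k-h).
\label{fermi}
\end{equation}

Let $\mathsf h$ be a classical random variable with distribution $\nu$, independent of $L$, and put $\mathsf k=\mathsf h+L$. By \eqref{fermi}, $\varphi(b(K)a(H))=\E[b(\mathsf k)a(\mathsf h)]$ for bounded $a$ and $b$. Since $\varphi$ is a trace,
\[
J\big(b(\mathsf k)a(\mathsf h)\big)=b(K)a(H)
\]
extends to an isometry from the square-integrable functions of $(\mathsf h,\mathsf k)$ into $L^2(\varphi)$. It carries multiplication by $b(\mathsf k)$ to left multiplication by $b(K)$, and multiplication by $a(\mathsf h)$ to right multiplication by $a(H)$.

Put $W^N=c_N(H)-c_N(K)$ and $L_N=c_N(\mathsf k)-c_N(\mathsf h)$. Then $|L_N|\le|L|$, $J(L_N)=-W^N$, and $J(L_N^2)+J(L_N^2)^*=2(W^N)^2$. Letting $N\to\infty$ gives $W^N\to W$ in $L^2$ and
\begin{equation}
J(L)=-W,\qquad J(L^2)+J(L^2)^*=2W^2,\qquad\varphi(W)=0 .
\label{JW}
\end{equation}
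The Golden--Thompson inequality states that $\varphi(e^{A+B})\le\varphi(e^Ae^B)$ for bounded self-adjoint $A,B$ \cite{Ruskai}. It gives $\varphi(e^{\pm W^N/2})\le\E e^{|L|/2}$. Hence $W^N\to W$ in every $L^p$ with $p<\infty$, and at every stage
\begin{equation}
\varphi(e^{|W|/2})\le2\,\E e^{|L|/2}<\infty .
\label{tail}
\end{equation}

Each $p_k$ is a bounded $L^2$-limit of operators $M_{m'}(x)$, which have the form $P_j$ of Lemma~\ref{lem:loop}. Let $w=a_0p_{k_1}a_1\cdots p_{k_r}a_r$, where the $a_i$ are bounded functions of $H$. The test functions in \eqref{loop0} are arbitrary, so for $\nu\otimes\nu$-almost every $(h,h')$ we obtain the \emph{loop equation}
\begin{equation}
e^{h}\sum_j\av{w_{<j}p_{k_j}}_h\av{p_{k_j}^\perp w_{>j}}_{h'}
=e^{h'}\sum_j\av{w_{<j}p_{k_j}^\perp}_h\av{p_{k_j}w_{>j}}_{h'} .
\label{loop}
\end{equation}

We need it in two further forms. For the first, let $r\ge2$ and $a_0=a_r=1$. Write $y=e^h$, $y'=e^{h'}$, $s_j=e^{k_j}$, and
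\[
\sigma_j(h)=\frac{s_j}{y+s_j},\qquad v(h)=\frac{y}{(y+s_1)(y+s_r)} .
\]
Insert \eqref{fermi} into the terms $j=1$ and $j=r$, and divide by $(y+s_r)(y'+s_1)$. This gives
\begin{multline}
\av w_hv(h')-v(h)\av w_{h'}
=\sigma_r(h)\av{w_{<r}}_h\,v(h')-v(h)\,\sigma_1(h')\av{w_{>1}}_{h'}\\
+\sum_{1<j<r}\frac{y'\av{w_{<j}p_{k_j}^\perp}_h\av{p_{k_j}w_{>j}}_{h'}-y\av{w_{<j}p_{k_j}}_h\av{p_{k_j}^\perp w_{>j}}_{h'}}{(y+s_r)(y'+s_1)} .
\label{rec}
\end{multline}

The second form concerns $R=(z-W)^{-1}$ for non-real $z$. For bounded $Z$, the conditional Cauchy--Schwarz inequality gives
\begin{equation}
|\av{Zp_k}_h-\av{Zp_{k'}}_h|^2\le\av{ZZ^*}_h\,|\sigma(k-h)-\sigma(k'-h)|,\qquad k,k'\in[-\infty,\infty].
\label{cs}
\end{equation}
We always use the versions of $\av{Zp_k}_h$ and $\av{p_kZ}_h$ that are continuous in $k$.

\begin{lemma}
\label{lem:res}
For $\nu\otimes\nu$-almost every $(h,h')$,
\begin{equation}
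e^h\int_\R\av{Rp_k}_h\av{p_k^\perp R}_{h'}\,dk=e^{h'}\int_\R\av{Rp_k^\perp}_h\av{p_kR}_{h'}\,dk .
\label{loopR}
\end{equation}
\end{lemma}

\begin{proof}
Test all identities against $a(h)b(h')$, with $a$ and $b$ bounded and compactly supported. We have $W^N=c_N(H)-N+\int_{-N}^Np_k\,dk$. Let $W'$ be obtained by replacing the integral with a Riemann sum. Apply \eqref{loop} to the words in $(W')^r$, multiply by $z^{-r-1}$, and sum over $r$. For large $|z|$ this gives \eqref{loopR} for the resolvent of $W'$, with Riemann sums in place of integrals. Analytic continuation extends it to all non-real $z$.

As the mesh tends to zero, $W'\to W^N$ in norm and the sums become integrals over $[-N,N]$. Finally let $N\to\infty$. The resolvents converge in $L^2$, and by \eqref{cs} the tested integrands are $O(e^{-|k|/2})$ uniformly in $N$.
\end{proof}

\section{Flatness and the Fourth Moment}
\label{sec:four}

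This section shows that the products in Corollary~\ref{cor1} satisfy (a) of Theorem~\ref{the2}, and that (c) implies (a). The implication from (b) to (c) is immediate from \eqref{tail}.

\begin{lemma}
\label{lem:wiener}
Let $\gamma$ be a smooth function with $\gamma,\gamma'\in L^1(\R)$ whose Fourier transform has no real zero. Then $\nu_n$ is flat if and only if $\|\gamma'*\nu_n\|_1\to0$.
\end{lemma}

\begin{proof}
The condition is necessary because $\int\gamma'=0$. Suppose that it holds. A translation by $t$ moves $\gamma*\nu_n$ by at most $|t|\,\|\gamma'*\nu_n\|_1$ in $L^1$. So $\|g*\gamma*\nu_n-(\int g)\,\gamma*\nu_n\|_1\to0$ for every $g\in L^1$.

By Wiener's theorem \cite{Wiener}, the functions $g*\gamma$ are dense in $L^1$. If $\int g_0=0$ and $\|g*\gamma-g_0\|_1<\varepsilon$, then $|\int g|\,|\int\gamma|<\varepsilon$. Hence $\limsup\|g_0*\nu_n\|_1\le\varepsilon(1+\|\gamma\|_1/|\int\gamma|)$.
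\end{proof}

The Fourier transform of $\lambda$ is $\hat\lambda(s)=\pi s/\sinh\pi s$. So flatness is equivalent to $\|\rho_n'\|_1\to0$, where $\rho_n=\lambda*\nu_n$.

\begin{proof}[Proof of flatness in Corollary~\ref{cor1}]
Fix $x$, and put $\theta=x(1-x)$, $\kappa=\kappa_{Y^{(n)}}$ and $f_i=f_{X_{n,i}}$ for $i\le m_n$. By \eqref{kappa} and Lemma~\ref{lem:f},
\[
\frac{|\kappa''|}{(\kappa')^2}\le4\,\frac{1/\theta+\max_if_i'}{1/\theta+\sum_if_i'},\qquad \sum_if_i'\to\infty .
\]
In case (i), $\max_if_i'/\sum_if_i'=1/m_n$, and $m_n\to\infty$ because $D\le1$. In case (ii), shifts do not change $f_i'$. After the shifts, tightness bounds $|\kappa_{X_{n,i}}(x)|$, and then \eqref{rho} bounds $f_i'(x)$. In both cases the ratio tends to zero. By \eqref{rho} and dominated convergence, $\|\rho_n'\|_1\to0$.
\end{proof}

For $d\in\R$ define the even function $\lambda_d(t)=\sigma(t-|d|/2)\,\sigma(-t-|d|/2)$. Thus $0<\lambda_d\le\lambda_0=\lambda$. We write $t\lambda_d$ for the function $t\mapsto t\lambda_d(t)$.

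\begin{lemma}
\label{lem:four}
At every stage,
\begin{equation}
\varphi(W^4)=\frac{2\pi^4}9+2\iint_{\R^2}\frac{\big((t\lambda_d)*\nu\big)(k)^2}{(\lambda_d*\nu)(k)}\,\mathrm dk\,\mathrm dd .
\label{four}
\end{equation}
\end{lemma}

\begin{proof}
Put $A=c_N(H)$ and $B=c_N(K)$. Expanding the fourth power gives
\begin{align}
\varphi((A-B)^4)&=\E L_N^4-2\varphi(A^2B^2-ABAB)\nonumber\\
&=\E L_N^4-2\iint_{[-N,N]^2}\varphi(A^2p_{k_1}p_{k_2}-Ap_{k_1}Ap_{k_2})\,dk_1dk_2 .
\label{expand}
\end{align}
The integrand is symmetric, so let $k_1\le k_2$. Put $k=(k_1+k_2)/2$, $d=k_2-k_1$ and
\[
V=\sigma_1(H)(1-\sigma_2(H))=s_1v(H)=\lambda_d(k-H).
\]
Apply \eqref{rec} to $w=p_{k_1}Ap_{k_2}$ and integrate in $h'$ against $\nu$. Since $\varphi(w)=\varphi(A\sigma_1(H))$, the conditional expectation of $w$ is $\sigma_1(H)\sigma_2(H)A+V\varphi(VA)/\varphi(V)$. The integrand in \eqref{expand} is therefore
\[
\varphi(VA^2)-\frac{\varphi(VA)^2}{\varphi(V)}=\varphi(V(A-k)^2)-\frac{\varphi(V(A-k))^2}{\varphi(V)} .
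\]
Because $|k|\le N$, both terms on the right are at most $\varphi(V(H-k)^2)$.

To integrate this bound, note that $\lambda_d(k-h)$ is the covariance of the indicators of $\{L\le k_1-h\}$ and $\{L\le k_2-h\}$. Using $\E L^2=\pi^2/3$ and $\E L^4=7\pi^4/15$, we get for every $h$
\[
2\iint\lambda_d(k-h)(k-h)^2\,dk_1dk_2=\operatorname{Cov}(L^3/3,L)+\operatorname{Var}(L^2/2)=\frac{11\pi^4}{45}.
\]
Let $N\to\infty$ in \eqref{expand} by dominated convergence. Since $7/15-11/45=2/9$, we obtain \eqref{four}.
\end{proof}

\begin{proof}[Proof that (c) implies (a)]
The denominator in \eqref{four} has total integral $\operatorname{Var}L=\pi^2/3$. So (c) and the Cauchy--Schwarz inequality give $\int\|(t\lambda_d)*\nu_n\|_1\,\mathrm dd\to0$. Averaging over $0<d<\varepsilon$ yields
\[
\limsup_n\|(t\lambda)*\nu_n\|_1\le\sup_{0<d<\varepsilon}\|t\lambda-t\lambda_d\|_1 ,
\]
and the right side tends to zero with $\varepsilon$. Now $t\lambda=-\gamma'$ for $\gamma(t)=\int_t^\infty u\lambda(u)\,du$. Its Fourier transform $\hat\gamma(s)=-\hat\lambda'(s)/s$ is positive, with $\hat\gamma(0)=\pi^2/3$. Lemma~\ref{lem:wiener} applies.
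\end{proof}

\section{The Semicircle Limit}
\label{sec:semi}

We first show that, for a flat sequence, $\av{Rp_k}_h$ depends asymptotically only on $k-h$. Equation \eqref{loopR} can then be solved.

Let $\cC$ be the space of functions $e$ on $\R$ with finitely many discontinuities and finite norm $\sup|e|/\lambda$. A \emph{local word} is a finite product of projections $p_k$ and of at least one operator $a(H)$, where each $a\in\cC$ has compact support. We regard it as a formal expression that can be evaluated at any stage. For $b\in\R$ define the probability measure
\[
\beta^b(dh)=\lambda(h)\,\nu(b+dh)/\rho(b).
\]

\begin{lemma}
\label{lem:local}
For each local word $w$ there is $e_w\in\cC$ with the following property. Along any sequence of stages with $\beta_n^0\to\lambda(h)\,dh$ weakly, the functions $h\mapsto\av w_h$ have versions that converge to $e_w$ in $\cC$.
\end{lemma}

\begin{proof}
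If $e_n\to e$ in $\cC$, then
\begin{equation}
\frac1{\rho_n(0)}\int e_n\,d\nu_n=\int\frac{e_n}\lambda\,d\beta_n^0\to\int e(h)\,dh .
\label{intconv}
\end{equation}
We use induction on the number $r$ of projections in $w$. For $r\le1$ the claim follows from \eqref{fermi}. Adjacent projections merge, and functions of $H$ at either end factor out. So we may assume that $w=p_{k_1}a_1\cdots a_{r-1}p_{k_r}$ with $r\ge2$ and compactly supported $a_i$.

The right side of \eqref{rec} is a finite sum of products of a function of $h$ and a function of $h'$. After writing $p^\perp=1-p$, each factor is either $v\in\cC$, or a fixed bounded continuous function times the conditional expectation of a local word with fewer projections. Also, $\int\av w_{h'}\,d\nu_n(h')=\varphi(w)$ is the trace of a local word with fewer projections, because $p_{k_r}p_{k_1}=p_{\min(k_1,k_r)}$.

Integrate \eqref{rec} in $h'$ against $\nu_n/\rho_n(0)$ and solve for $\av w_h$. Its coefficient tends to $\int v>0$. By the induction hypothesis and \eqref{intconv}, all other terms converge in $\cC$ to limits that do not depend on the sequence.
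\end{proof}

Fix a non-real $z$. For $u\in[-\infty,\infty]$ put
\[
Q(h,u)=\av{Rp_{h+u}}_h,\qquad\tilde Q(h,u)=\av{p_{h+u}R}_h .
\]
Let $Q(u)$ and $\tilde Q(u)$ denote their integrals against $\nu(dh)$.

\begin{lemma}
\label{lem:hom}
If $\nu_n$ is flat, then $\int\sup_u|Q_n(h,u)-Q_n(u)|\,d\nu_n(h)\to0$. The same holds for $\tilde Q_n$.
\end{lemma}

\begin{proof}
The second statement is the complex conjugate of the first at $\bar z$. Below, $C$ denotes constants that depend only on $z$.

\emph{Step 1: cutting into blocks.} Fix $\ell\ge1$. For $b\in\R$, let $K_b$ be $K$ composed with the nearest-point map onto $[b,b+\ell]$, and put
\[
\Pi_b=1_{[b,b+\ell)}(H),\qquad W_b=\Pi_b(H-K_b)\Pi_b,\qquad R_b=\Pi_b(z-W_b)^{-1}.
\]
Let $b$ run through a progression $b_0+\ell\mathbb Z$. Let $\Omega$ be the event that $\mathsf h$ and $\mathsf k$ lie in different blocks $[b,b+\ell)$.

Suppose that $\epsilon:\R\to\{\pm1\}$ is constant on each block. The isometry $J$ gives
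\[
\|\epsilon(K)W-W\epsilon(H)\|_2\le2\|L1_\Omega\|_2,\qquad
\|\epsilon(K)-\epsilon(H)\|_4^4\le4\|\epsilon(K)-\epsilon(H)\|_2^2\le16\Pr(\Omega).
\]
By \eqref{tail} and H\"older's inequality, $\|W-\epsilon(H)W\epsilon(H)\|_2\le C\Pr(\Omega)^{1/4}$. Averaging over independent signs gives the same bound for $\|W-\sum_b\Pi_bW\Pi_b\|_2$. Using $J$ again,
\[
\sum_b\|\Pi_bW\Pi_b-W_b\|_2^2\le\sum_b\|(K-K_b)\Pi_b\|_2^2\le\|L1_\Omega\|_2^2 .
\]
The resolvent identity now gives
\[
\sum_b\|\Pi_bR-R_b\|_2^2=\Big\|R-\Big(z-\sum_bW_b\Big)^{-1}\Big\|_2^2\le C\Pr(\Omega)^{1/2}.
\]

The average of $\Pr(\Omega)$ over $b_0\in[0,\ell)$ is at most $\E|L|/\ell$. The measure $\ell^{-1}1_{[b,b+\ell)}(h)\,d\nu(h)\,db$ has mass one. So \eqref{cs} and the Cauchy--Schwarz inequality give
\begin{equation}
\frac1\ell\int_\R\int_{[b,b+\ell)}\sup_u\big|Q(h,u)-\av{R_bp_{h+u}}_h\big|\,d\nu(h)\,db\le C\ell^{-1/4}.
\label{step1}
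\end{equation}

\emph{Step 2: one block.} Take $b=0$ and fix $\eta>0$. We have $\|W_0\|\le\ell$ and $K_0=\ell-\int_0^\ell p_k\,dk$. Polynomial approximation and Riemann sums therefore give a linear combination $Z$ of local words with $\|Z-R_0\|\le\eta$ at every stage.

Choose a Borel map $k\mapsto k^*$ with finitely many real values such that $|\sigma(k-h)-\sigma(k^*-h)|\le\eta^2$ for all $k$ and all $h\in[0,\ell]$. By \eqref{cs}, $|\av{R_0p_k}_h-\av{Zp_{k^*}}_h|\le C\eta$ on this block. Extend $e_w$ linearly in $w$, and put
\[
\Phi(h,u)=e_{Zp_{(h+u)^*}}(h).
\]
This bounded function does not depend on the stage.

Choose continuous functions $g_i$ with $|g_i|\le1$ that determine weak convergence, and put
\[
\Delta(b)=\sum_{i\ge1}2^{-i}\Big|\int g_i\,d\beta^b-\int g_i\lambda\Big| .
\]
Multiplying $T_1$ by $e^{-b/2}$ gives a new stage, in which $H$ and $K$ are shifted by $-b$ and $\beta^b$ takes the place of $\beta^0$. Lemma~\ref{lem:local} holds for every sequence of stages. Hence there is a bounded nondecreasing function $\omega$, independent of the stage and with $\omega(0+)=0$, such that
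\begin{equation}
\sup_u\big|\av{R_bp_{h+u}}_h-\Phi(h-b,u)\big|\le C\eta+\omega(\Delta(b))
\label{step2}
\end{equation}
for $\nu$-almost every $h\in[b,b+\ell)$.

\emph{Step 3: averaging over blocks.} The function $b\mapsto\rho(b)(\int g_i\,d\beta^b-\int g_i\lambda)$ is the convolution of $\nu$ with a fixed integrable function of mean zero. Flatness therefore gives $\int\Delta_n(b)\rho_n(b)\,db\to0$. Since $\nu_n([b,b+\ell))\le\rho_n(b)/\lambda(\ell)$, it follows that
\[
\int\omega(\Delta_n(b))\,\nu_n([b,b+\ell))\,db\to0 .
\]
Combine \eqref{step1} and \eqref{step2}, and for each $h$ average over $b\in(h-\ell,h]$. With $\bar\Phi(u)=\ell^{-1}\int_0^\ell\Phi(t,u)\,dt$ we obtain
\[
\limsup_n\int\sup_u|Q_n(h,u)-\bar\Phi(u)|\,d\nu_n(h)\le C(\ell^{-1/4}+\eta).
\]
The same bound then holds for $\limsup_n\sup_u|Q_n(u)-\bar\Phi(u)|$. Since $\ell$ and $\eta$ are arbitrary, the lemma follows.
\end{proof}

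\begin{proof}[Proof that (a) implies (b)]
Let $|\operatorname{Im}z|>2$ and $\cG_n=\varphi(R_n)$. By \eqref{cs} and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $Q_n(u)$ and $\tilde Q_n(u)$ converge uniformly. Call the limits $Q$ and $\tilde Q$. Both equal $\cG=\lim\cG_n$ at $u=\infty$. Put
\[
q(u)=Q(u)-\cG1_{u>0},\qquad\tilde q(u)=\tilde Q(u)-\cG1_{u>0},
\]
and define $q_n,\tilde q_n$ in the same way. By \eqref{cs}, all these functions are $O(e^{-|u|/2})$ uniformly in $n$.

\emph{The first two moments of $q$ and $\tilde q$.} Approximating $h+u$ by step functions of $h$ shows that
\[
Q_n(u)=\varphi\big(R_nJ(1_{L\le u})\big),\qquad\tilde Q_n(u)=\varphi\big(R_nJ(1_{L\le u})^*\big).
\]
For $j=1,2$ we have $L^j=-\int ju^{j-1}(1_{L\le u}-1_{u>0})\,du$, and the integral converges in mean square. So \eqref{JW} gives
\[
\int q_n=\int\tilde q_n=\varphi(R_nW_n),\qquad-\int u(q_n+\tilde q_n)\,du=\varphi(R_nW_n^2).
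\]
Since $R_nW_n=zR_n-1$ and $\varphi(W_n)=0$, in the limit
\begin{equation}
\int q=\int\tilde q=z\cG-1,\qquad-\int u(q+\tilde q)\,du=z(z\cG-1).
\label{qmom}
\end{equation}

\emph{The limit of the loop equation.} For $t\in\R$ put
\[
A(t)=\int(\cG-Q(u))\,\tilde Q(u+t)\,du,\qquad B(t)=\int Q(u)\,(\cG-\tilde Q(u+t))\,du .
\]
Fix $t$ and $\varepsilon>0$. Let $\nu_n'$ be the restriction of $\nu_n$ to the set of $h$ for which $Q_n(h,\cdot)$ and $\tilde Q_n(h,\cdot)$ are uniformly within $\varepsilon$ of $Q$ and $\tilde Q$. Its mass tends to one by Lemma~\ref{lem:hom}.

Let $g=\varepsilon^{-1}1_{(0,\varepsilon)}$. By flatness, the $L^1$ distance between $g*\nu_n'$ and $g(\cdot-t)*\nu_n'$ tends to zero. Their product therefore has positive integral for large $n$. This means that the pairs with $|h-h'-t|<\varepsilon$ have positive $\nu_n'\otimes\nu_n'$-measure, so one of them satisfies \eqref{loopR}. Substitute $k=h+u$ there, and let $\varepsilon\to0$ with $n\to\infty$. Dominated convergence, justified by \eqref{cs}, gives
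\begin{equation}
A(t)=e^tB(t).
\label{AB}
\end{equation}

\emph{The solution.} By \eqref{qmom},
\[
A(t)-B(t)=\cG\int(\tilde Q(u+t)-Q(u))\,du=\cG^2t .
\]
Together with \eqref{AB}, this gives $B(t)=A(-t)=\cG^2t/(e^t-1)$. Hence
\begin{equation}
\int_0^\infty B(t)\,dt+\int_{-\infty}^0A(t)\,dt=2\cG^2\int_0^\infty\frac{t\,dt}{e^t-1}=\frac{\pi^2}3\cG^2 .
\label{basel}
\end{equation}
By definition, the left side equals
\[
\iint_{u<u'}Q(u)(\cG-\tilde Q(u'))\,du\,du'+\iint_{u>u'}(\cG-Q(u))\tilde Q(u')\,du\,du' .
\]
Insert $Q=\cG1_{u>0}+q$ and $\tilde Q=\cG1_{u>0}+\tilde q$. The terms in $\cG^2$ vanish. By \eqref{qmom}, the other terms add up to
\[
-\cG\int u(q+\tilde q)\,du-\int q\int\tilde q=z\cG(z\cG-1)-(z\cG-1)^2=z\cG-1 .
\]
Comparison with \eqref{basel} gives
\[
\frac{\pi^2}3\cG^2-z\cG+1=0 .
\]
The two roots have product $3/\pi^2>1/4$, while $|\cG|<1/2$. So $\cG$ is the smaller root, which is the Cauchy transform of $(\pi/\sqrt3)G$. Thus the whole sequence $\cG_n$ converges to it, and (b) follows.
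\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{the2}]
Assume (a), and let $\mu_r$ be the $r$th moment of $(\pi/\sqrt3)G$. Taking $u=\infty$ in Lemma~\ref{lem:hom} gives $\int|\av{R_n}_h-\cG|\,d\nu_n\to0$. The functions $t\mapsto(z-t)^{-1}$ with $|\operatorname{Im}z|>2$ span a dense subspace of $C_0(\R)$. With \eqref{tail}, it follows that
\begin{equation}
\int|\av{W_n^r}_h-\mu_r|\,d\nu_n(h)\to0 .
\label{indep}
\end{equation}

Let $g$ be Lipschitz on $[0,1]$, and put $\psi_n=g\circ\kappa_{Y^{(n)}}^{-1}$, so that $g(U_n)=\psi_n(K_n)$. The functions $\psi_n$ are uniformly bounded. Their Lipschitz constants tend to zero, because $\|\rho_n\|_\infty\le\|\rho_n'\|_1\to0$. The isometry $J$ gives
\[
\|\psi_n(K_n)-\psi_n(H_n)\|_2\to0,\qquad\|\psi_n(K_n)W_n-W_n\psi_n(H_n)\|_2\to0 .
\]
By \eqref{tail} and H\"older's inequality, both $g(U_n)-\psi_n(H_n)$ and the commutator $[g(U_n),W_n]$ tend to zero in every $L^p$ with $p<\infty$. Hence \eqref{indep} gives
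\[
\varphi\big((W_n+g(U_n))^r\big)\to\sum_{j=0}^r\binom rj\mu_j\int_0^1g(x)^{r-j}\,dx .
\]
Every $U_n$ is uniform. So approximation in $L^r(0,1)$ extends this to $g(x)=\log(x/(1-x))$, for which $g(U_n)$ is logistic. By \eqref{Wdef}, all moments of $\log Y^{(n)}-\Theta_n$ converge to those of the limit in \eqref{limit}. That limit has an exponential moment, so convergence in distribution follows.
\end{proof}

\section{Examples}
\label{sec:ex}

The limit in \eqref{limit} has the density
\[
\frac3{8\pi^3}\int_{-r}^r\frac{\sqrt{r^2-s^2}}{\cosh^2((t-s)/2)}\,ds,\qquad r=\frac{2\pi}{\sqrt3}.
\]
It is symmetric, with variance $2\pi^2/3$ and fourth moment $61\pi^4/45$. Its support is the whole line, even when the $\log X_i$ are bounded.

\emph{Free log-normal factors.} Let $S_{X_i}(z)=\exp(-z-\frac12)$. Then $Y_n$ has the distribution \eqref{ho} with $\xi^2=n$. Here $f_{X_i}(x)=x-\frac12$, so $n\Lambda=\frac12\xi^2F$ with $F=2U-1$ uniform on $[-1,1]$. For this operator $F$, the difference $\log Y_n-\frac12\xi^2F$ has limiting variance $2\pi^2/3$. The term $\xi G$ in \eqref{ho} has variance $n$. So, for large $n$, the equality in distribution \eqref{ho} cannot be realized with the Oseledets operator as its uniform term.

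\emph{Factors near the identity.} Let $X_{n,i}=\exp(v_i/\sqrt n)$ as in \cite{Ho}, with the $v_i$ free, self-adjoint, identically distributed and not constant. Then $D(X_{n,i})\ge D(e^{v_1})/n$. By Corollary~\ref{cor1}, the product of $m_n$ such factors has the centered limit \eqref{limit} whenever $m_n/n\to\infty$, however slowly.

\emph{The circular operator.} For a standard circular operator $c$, we have $S_{c^*c}(z)=1/(1+z)$ and $f_{c^*c}(x)=\log x$. Hence $U=\lim(c^{*n}c^n)^{1/n}$, and $\log(c^{*n}c^n)-n\log U$ has the limit \eqref{limit}.

\emph{A dominant factor.} Conditions (i) and (ii) cannot simply be dropped from Corollary~\ref{cor1}. Let $\log X_{n,1}$ be uniform on $\{1,\dots,n^2\}$. These distributions are not flat, as $g=1_{[0,1/2)}-1_{[1/2,1)}$ shows. Let the other factors be copies of a fixed non-scalar $X$, and let $m_n=n+1$. The sum of the truncated variances then tends to infinity.

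Write $\kappa_1=\kappa_{X_{n,1}}$ and $\kappa=\kappa_{Y^{(n)}}=\kappa_1+nf_X$. By \eqref{rho}, $\kappa_1'\ge cn^2$ for a constant $c>0$. So $|\kappa''|/(\kappa')^2-|\kappa_1''|/(\kappa_1')^2\to0$ pointwise and boundedly. By \eqref{rho} again, $\nu_n$ is not flat. Theorem~\ref{the2} shows that $W_n$ does not converge to $(\pi/\sqrt3)G$.

\section{Conclusion}
\label{sec:con}

For free, identically distributed factors on $(0,\infty)$ that are not constant, centering the logarithm of the product by its Oseledets operator gives a limit with no free parameter. That limit is the classical convolution of a logistic and a semicircle distribution, with moment-generating function \eqref{mgf}. For general divergent chains, the semicircular part appears exactly when the distributions of the logarithms are flat. Its fourth moment exceeds the semicircular value by the explicit amount in \eqref{four}. Products of finite matrices, with the dimension and the number of factors growing together, are not treated here.

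\end{document}
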